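\documentclass{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defin}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{es}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\haus}{\mathcal{H}}
\newcommand{\cost}{\mathbb{M}_{\alpha}}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\nd}[1]{\lVert #1\rVert_{*}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\cur}[1]{\llbracket #1\rrbracket}
\newcommand{\eps}{\varepsilon}

\title{Junctions in planar anisotropic branched transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
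\maketitle

\begin{abstract}
We ask how many branches can meet at a junction of a planar optimal network, when carrying a mass $\theta$ along a vector $v$ costs $\theta^\alpha\nr{v}$. For the Euclidean norm the answer is always three. We prove that this can be true only for norms of class $C^{1,\alpha/(2-\alpha)}$, and that it is true for small $\alpha$ whenever the norm has a H\"older continuous gradient. For the $\ell^p$ norm with $1\le p\le 2$, it is true if and only if $\alpha\le 2-2/p$. The largest degree over all norms has order $(1-\alpha)^{-1/2}$, and this order is attained by analytic norms with positive curvature.
\end{abstract}

\section{Introduction}
This paper describes the effect of an anisotropy on the branch points of an optimal transport network. In branched transport the cost per unit length is a subadditive function of the flow, so that routes merge and split. The number of branches that can meet at one point is the most basic piece of information on the shape of a minimizer. It also determines which graphs have to be examined in order to compute one.

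The discrete model is due to Gilbert \cite{gilbert}, and continuous versions were given in \cite{xia,msm}; we refer to \cite{bcm} for the general theory. Bellettini and Marchese \cite{bm} recently formulated an anisotropic version in terms of currents. They proved that in the plane it has a solution for every norm, as soon as some competitor has finite cost. We study the junctions of these solutions.

The known results suggest that planar junctions are always simple. For the Steiner problem, whose cost does not depend on the flow, the degree of a branch point is three if the norm is differentiable \cite{lm} and at most four for any norm \cite{swanepoel}. Volz, Brazil, Ras, Swanepoel and Thomas \cite{volz} extended the first statement to networks with one sink and a cost that is affine in the flow. For the standard cost $\theta^\alpha$ and the Euclidean norm, Cherkashin and Petrov \cite{cp} proved that the degree is three for every $\alpha\in(0,1)$, following earlier work in \cite{lfh}. Higher degrees were found in Euclidean spaces of dimension at least three \cite{volz,cp,cherkashin}, and degree four in the Euclidean plane for a specially designed piecewise affine cost \cite{cp}. To our knowledge, the combination of a power cost with a non-Euclidean planar norm has not been examined. It turns out to behave differently from both the Steiner problem and the Euclidean problem.

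We now fix the setting. Let $\alpha\in(0,1)$ and let $\nr{\cdot}$ be a norm on $\R^2$. The cost of a rectifiable $1$-current $R=\cur{E,\tau,\theta}$ with real multiplicity and finite mass is
$$
\cost(R):=\int_E|\theta|^\alpha\,\nr{\tau}\,d\haus^1 .
$$
In the terminology of \cite{bm}, this is the anisotropic $H$-mass for a convex $1$-anisotropy and $H(\theta)=|\theta|^\alpha$. Given finite positive measures $\mu^\pm$ of equal mass, the transport problem reads
\begin{equation}\label{abot}\tag{ABOT}
\inf\{\cost(R):\partial R=\mu^+-\mu^-\}.
\end{equation}
We call $R$ \emph{optimal} if its cost is finite and minimal among rectifiable currents with the same boundary.

\begin{defin}\label{def:junction}
A current $R$ has a \emph{junction of degree $d\ge3$} at $x$ if its restriction to some neighborhood of $x$ equals $\sum_{i=1}^d\theta_i\cur{\gamma_i}$, where the $\gamma_i:[0,1]\to\R^2$ are injective Lipschitz curves that start at $x$ and are otherwise disjoint, and the $\theta_i$ are nonzero real numbers with sum zero. A norm has the \emph{triple junction property at $\alpha$} if every junction of every optimal current has degree three.
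\end{defin}

The branch points of a finite optimal graph, other than its sources and sinks, are junctions in this sense. We say that a norm is of class $C^1$ if it is differentiable away from the origin, and of class $C^{1,\beta}$ if in addition its gradient is $\beta$-H\"older on the unit circle. Our first result shows that the triple junction property is a regularity property of the norm.

\begin{theorem}\label{th:holder}
Let $\nr{\cdot}$ be a norm on $\R^2$.
\begin{enumerate}
\item If it has the triple junction property at $\alpha$, then it is of class $C^{1,\alpha/(2-\alpha)}$.
\item If it is of class $C^{1,\beta}$ for some $\beta\in(0,1]$, then it has the triple junction property at every sufficiently small $\alpha$.
\end{enumerate}
In particular, a norm has the triple junction property at some exponent if and only if it has a H\"older continuous gradient.
\end{theorem}

The second result shows that the H\"older exponent in point 1 is optimal for every $\alpha$. It extends the theorem of Cherkashin and Petrov, which is the case $p=2$, to an exact threshold.

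\begin{theorem}\label{th:lp}
Let $1\le p\le2$ and $\alpha\in(0,1)$. The $\ell^p$ norm on $\R^2$ has the triple junction property at $\alpha$ if and only if
$$
\alpha\le 2-\frac2p .
$$
\end{theorem}

For instance, for the cost $\sqrt\theta$ all junctions are triple when $4/3\le p\le2$, while junctions of degree four occur for every $p<4/3$. The third result says how large the degree can become.

\begin{theorem}\label{th:degree}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item For every norm, the junctions of optimal currents have degree at most $9/\sqrt{1-\alpha}$.
\item There is a norm, whose unit circle is real analytic and has positive curvature, for which an optimal current with finitely supported boundary has a junction of degree
$$
2+\left\lceil\frac{\pi}{2\arccos\frac{3^\alpha-1}{2}}\right\rceil\ \ge\ \max\left\{4,\ 2+\frac{3}{4\sqrt{1-\alpha}}\right\}.
$$
\item For norms of class $C^1$, every junction of an optimal current has exactly one incoming branch or exactly one outgoing branch. If moreover $\alpha\le1/2$, its degree is at most four.
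\end{enumerate}
\end{theorem}

The junctions in point 2 persist when the positions and the masses of the terminals are perturbed (Remark~\ref{rem:stable}). We do not determine the best constant in front of $(1-\alpha)^{-1/2}$, nor the range of exponents at which the $\ell^p$ norm has the triple junction property when $2<p<\infty$.

\subsection{Structure of the paper}
Section~\ref{sec:prel} contains notation and some standard inequalities. In Section~\ref{sec:stars} we translate optimality of a junction into conditions on a polygon in the dual plane, and we reduce these polygons to quadrilaterals. Theorems~\ref{th:holder} and~\ref{th:lp} are proved in Section~\ref{sec:triple}, and Theorem~\ref{th:degree} in Section~\ref{sec:degree}. Section~\ref{sec:remarks} contains three complements.

\section{Notation and preliminaries}\label{sec:prel}
We write $\ps{\cdot}{\cdot}$ for the Euclidean scalar product and $\nd{f}:=\max_{\nr u=1}\ps fu$ for the dual norm. A \emph{normal} at a unit vector $u$ is a vector $\nu$ with $\nd\nu=\ps\nu u=1$. The normals at $u$ form the subdifferential of the norm, which is a point or a segment. The norm is of class $C^1$ exactly when the dual norm is strictly convex. For an indexed family of numbers or vectors we set $m_I:=\sum_{i\in I}m_i$.

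The oriented segment from $x$ to $y$ is denoted by $\cur{x,y}$. The cost is subadditive on currents, because
\begin{equation}\label{eq:sub}
|\theta+\theta'|^\alpha<|\theta|^\alpha+|\theta'|^\alpha\qquad\text{for }\theta,\theta'\ne0 .
\end{equation}
Consequently, the restriction of an optimal current to a Borel set is optimal.

For a compactly supported signed measure $\lambda$ on $\R$ and $q>0$ we put
$$
Q_q(\lambda):=\iint|x-y|^q\,d\lambda(x)\,d\lambda(y).
$$
We use two classical facts.
\begin{itemize}
\item \emph{Schoenberg's inequality} \cite{schoenberg}. If $\lambda(\R)=0$ and $0<q\le2$, then $Q_q(\lambda)\le0$. The inequality is strict if $q<2$ and $\lambda\neq0$, as one sees from $|x|^q=c_q\int(1-\cos x\xi)|\xi|^{-1-q}d\xi$.
\item \emph{The monotonicity lemma} \cite[Prop.~31]{msw}. Let $A\neq B$ be points of a strictly convex normed plane. On each of the two arcs into which the line $AB$ divides a circle centered at $B$, the distance from $A$ is strictly monotone.
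\end{itemize}

The next lemma is a form of the duality between smoothness and convexity \cite{lindenstrauss}.

\begin{lemma}\label{lem:duality}
Let $\beta\in(0,1]$ and $q=1+1/\beta$. The norm is of class $C^{1,\beta}$ if and only if there is $c_0>0$ such that
\begin{equation}\label{eq:uc}
2-\nd{f+g}\ge c_0\nd{f-g}^q\qquad\text{whenever }\nd f=\nd g=1 .
\end{equation}
\end{lemma}
\begin{proof}
If $f,g$ are normals at the unit vectors $u,v$, then
$$
2-\nd{f+g}\le\ps{f-g}{u}\le\ps{f-g}{u-v}\le\nd{f-g}\nr{u-v}.
$$
Hence \eqref{eq:uc} implies that the normal is unique and $\beta$-H\"older. Conversely, a $C^{1,\beta}$ norm satisfies $\nr{u+tw}+\nr{u-tw}\le2+Ct^{1+\beta}$ for unit vectors $u,w$ and $t>0$. For a suitable choice of $u$ and $w$,
$$
\nd{f+g}+t\nd{f-g}=\ps f{u+tw}+\ps g{u-tw}\le2+Ct^{1+\beta},
$$
and optimizing in $t$ gives \eqref{eq:uc}.
\end{proof}

\begin{lemma}\label{lem:power}
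For $x,y>0$, the ratio $\bigl((x+y)^q-x^q-y^q\bigr)/(xy)^{q/2}$ is at most $2^q-2$ if $1\le q\le2$, and at least $2^q-2$ if $q\ge2$.
\end{lemma}
\begin{proof}
We may take $x=e^t$ and $y=e^{-t}$ with $t\ge0$. The ratio equals $2^q-2$ at $t=0$, and its derivative in $t$ is $q[(x+y)^{q-1}(x-y)-(x^q-y^q)]$. This has the sign of $1-A$, where $A$ is the average of $qs^{q-1}$ over $[\frac y{x+y},\frac x{x+y}]$. This interval is centered at $1/2$, and the average over $[0,1]$ is $1$. Thus $A\ge1$ when $s^{q-1}$ is concave, and $A\le1$ when it is convex.
\end{proof}

\section{Optimal stars and force polygons}\label{sec:stars}
\subsection{Optimality conditions}
A \emph{star of degree $d$} is a current $\sum_{i=1}^d\theta_i\cur{0,u_i}$, where the $u_i$ are distinct unit vectors and the $\theta_i$ are nonzero with sum zero.

\begin{lemma}\label{lem:star}
If an optimal current has a junction with multiplicities $\theta_1,\dots,\theta_d$, then there is an optimal star with the same multiplicities.
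\end{lemma}
\begin{proof}
The restriction $R'=\sum\theta_i\cur{\gamma_i}$ in Definition~\ref{def:junction} is optimal. The current $S=\sum\theta_i\cur{x,\gamma_i(1)}$ has the same boundary, and
$$
\cost(S)\le\sum|\theta_i|^\alpha\nr{\gamma_i(1)-x}\le\cost(R').
$$
So $S$ is optimal and equality holds throughout. By \eqref{eq:sub}, no two of the segments overlap. It remains to restrict $S$ to a small ball around $x$, translate and rescale.
\end{proof}

For finite trees and differentiable norms, the following criterion is the sufficiency part of \cite[Thm.~1]{volz}. We need it for all norms and all rectifiable competitors. The proof is a calibration argument of the kind used in \cite{mm}.

\begin{proposition}\label{prop:calib}
Let $N\ge2$, $m_1,\dots,m_N>0$ and $f_1,\dots,f_N\in\R^2$. Assume that
\begin{equation}\label{eq:calib}
\nd{f_I}\le m_I^\alpha\qquad\text{for every }I\subset\{1,\dots,N\},
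\end{equation}
with equality when $I$ is a singleton or the whole set. Then there is an optimal star of degree $N+1$.
\end{proposition}
\begin{proof}
Put $\theta_i=m_i$ for $i\ge1$, $\theta_0=-\sum m_i$ and $f_0=-\sum f_i$. Choose unit vectors $u_0,\dots,u_N$ with $\ps{f_i}{u_i}=\nd{f_i}=|\theta_i|^\alpha$. They are distinct, since $\nd{f_i+f_j}\le|\theta_i+\theta_j|^\alpha<\nd{f_i}+\nd{f_j}$ for $i\ne j$. We show that $S=\sum_{i=0}^N\theta_i\cur{0,u_i}$ is optimal.

Let $R=\cur{E,\tau,\theta}$ satisfy $\partial R=\partial S$, with $\theta\ge0$. We may assume that $R$ is acyclic \cite[Lemma~5.2 and Rem.~5.3]{bm}. By \cite[Thm.~5.1]{ps}, $R$ is then a superposition of injective Lipschitz curves without cancellation of mass. The curves start at $u_0$ and end at the points $u_i$, $i\ge1$, and those ending at $u_i$ have total weight $m_i$. Grouping them by their endpoint, we get $R=\sum_{i\ge1}\cur{E,\tau,m_i\eta_i}$ with
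$$
0\le\eta_i\le1,\qquad\sum_{i\ge1}m_i\eta_i=\theta,\qquad\int_E\eta_i\tau\,d\haus^1=u_i-u_0 .
$$
Here $\eta_i\le1$ because the curves are injective. At a point of $E$ let $I(s):=\{i:\eta_i>s\}$. By \eqref{eq:calib} and Jensen's inequality,
$$
\Bigl\lVert\sum_{i\ge1}\eta_if_i\Bigr\rVert_*\le\int_0^1\nd{f_{I(s)}}\,ds\le\int_0^1m_{I(s)}^\alpha\,ds\le\theta^\alpha .
$$
Therefore
\[
\cost(R)\ge\sum_{i\ge1}\int_E\eta_i\ps{f_i}{\tau}\,d\haus^1=\sum_{i\ge1}\ps{f_i}{u_i-u_0}=\sum_{i\ge0}|\theta_i|^\alpha=\cost(S).\qedhere
\]
\end{proof}

As in \cite[Sect.~4]{volz}, we record the necessary conditions in a polygon.

\begin{defin}
A \emph{force polygon} is a convex polygon $A_1\dots A_d$, with no three vertices on a line, together with real labels $t_1,\dots,t_d$ such that
$$
\nd{A_i-A_j}\le|t_i-t_j|^\alpha\qquad\text{for all }i,j,
$$
with equality whenever $A_i$ and $A_j$ are adjacent. Indices are read modulo $d$.
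\end{defin}

\begin{rem}\label{rem:convex}
Suppose that $d\geq 3$ nonzero vectors with sum zero turn counterclockwise, through positive angles that add up to $2\pi$. Then each angle is less than $\pi$. Otherwise the vectors would lie in a closed half-plane, hence on its boundary line, which contains only two directions. So they are the sides of a convex polygon with no three vertices on a line.
\end{rem}

\begin{lemma}\label{lem:force}
Let the norm be of class $C^1$ and let $\sum_{i=1}^d\theta_i\cur{0,u_i}$ be an optimal star with $d\ge3$, numbered counterclockwise. Let $\nu_i$ be the normal at $u_i$ and $f_i:=|\theta_i|^\alpha\nu_i$. Then
\begin{equation}\label{eq:nec}
\nd{f_I}\le|\theta_I|^\alpha\qquad\text{for every }I\subset\{1,\dots,d\},
\end{equation}
and the points $A_j=f_1+\dots+f_j$, with labels $t_j=\theta_1+\dots+\theta_j$, form a force polygon.
\end{lemma}
\begin{proof}
Replace the branches with index in $I$ by $\theta_I\cur{0,\eps w}+\sum_{i\in I}\theta_i\cur{\eps w,u_i}$. Letting $\eps\to0^+$, optimality gives $|\theta_I|^\alpha\nr w-\ps{f_I}w\ge0$ for every $w$, which is \eqref{eq:nec}. In particular the $f_i$ have sum zero. They turn counterclockwise once around the origin, as the $u_i$ do, and no two of them have the same direction, by \eqref{eq:nec} and \eqref{eq:sub}. We conclude by Remark~\ref{rem:convex}.
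\end{proof}

\subsection{Reduction to quadrilaterals}
It is not obvious that excluding degree four also excludes higher degrees. At the level of force polygons, this follows by moving the polygon like a linkage.

\begin{proposition}\label{prop:quad}
If a norm of class $C^1$ does not have the triple junction property at $\alpha$, then there is a force polygon with exactly four vertices.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:star} and~\ref{lem:force} there is a force polygon with $d\ge4$ vertices. Take $d\ge4$ minimal and suppose that $d\ge5$. Then in every force $d$-gon the inequality on each diagonal is strict. Indeed, a diagonal with equality would cut the polygon into two smaller force polygons, one of which has at least four vertices.

Fix the labels, and consider all counterclockwise force $d$-gons with these labels and with $A_1=0$. They form a compact set: in a limit the side lengths are preserved, no turning angle vanishes by \eqref{eq:sub}, and Remark~\ref{rem:convex} applies. Choose one that maximizes $\nd{A_3-A_1}$.

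The dual norm is strictly convex and $A_1,A_3,A_4$ are not collinear. By the monotonicity lemma there are points $A_3'$, arbitrarily close to $A_3$, with
$$
\nd{A_3'-A_4}=\nd{A_3-A_4},\qquad\nd{A_3'-A_1}>\nd{A_3-A_1}.
$$
By the same lemma, the distance from $A_3$ is strictly monotone near $A_2$ on the circle centered at $A_1$ that passes through $A_2$. The intermediate value theorem gives a point $A_2'$ on this circle with $\nd{A_3'-A_2'}=\nd{A_3-A_2}$, which tends to $A_2$ as $A_3'\to A_3$. Replacing $A_2,A_3$ by $A_2',A_3'$ preserves the side lengths, and the other requirements are open conditions. This contradicts maximality.
\end{proof}

\section{The triple junction property}\label{sec:triple}
\subsection{Proof of Theorem~\ref{th:holder}}
For point 1 we attach two light branches to opposite sides of a heavy trunk. If their masses are of order $\rho$, concavity of the cost favors attaching them at the same point, by an amount of order $\rho^2$. The forces they exert are of order $\rho^\alpha$, and convexity of the dual norm at this scale favors separating them.

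\begin{proof}[Proof of point 1]
By Lemma~\ref{lem:duality}, it suffices to construct an optimal star of degree four when \eqref{eq:uc} fails for $q=2/\alpha$ and every $c_0>0$. In that case there is a sequence of pairs $f\ne g$ on the dual unit circle with $2-\nd{f+g}=o(\nd{f-g}^{2/\alpha})$. We may assume that $\nd{f-g}\to0$. Otherwise the dual unit circle contains a segment, and we take the pairs on that segment. Set
$$
x:=\frac{f+g}{\nd{f+g}},\qquad y:=\frac{f-g}{\nd{f+g}},\qquad\rho:=\nd y^{1/\alpha}.
$$
Then $\nd x=1$, $\rho\to0$ and $\nd{x\pm y}=1+o(\rho^2)$.

For $(m_1,m_2)\in[\rho/2,2\rho]^2$ define
\begin{gather*}
\Delta:=(1+m_1)^\alpha+(1+m_2)^\alpha-1-(1+m_1+m_2)^\alpha,\\
h_i:=(1+m_i)^\alpha-1-\tfrac12\Delta,\qquad f_1:=h_1x+y,\qquad f_2:=h_2x-y .
\end{gather*}
Uniformly on this square, $\Delta=\alpha(1-\alpha)m_1m_2(1+o(1))$. For small $\rho$ we thus have $0\le h_i\le2\rho$, and $\nd{f_i}=\rho^\alpha(1+o(1))$ because $\alpha<1$. Hence the continuous map $(m_1,m_2)\mapsto(\nd{f_1}^{1/\alpha},\nd{f_2}^{1/\alpha})$ sends the square into itself. By Brouwer's theorem we can choose $m_1,m_2$ with $\nd{f_i}=m_i^\alpha$.

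Let $f_3:=x$ and $m_3:=1$. For small $\rho$ and $i=1,2$,
\begin{align*}
\nd{f_1+f_2+f_3}&=1+h_1+h_2=(1+m_1+m_2)^\alpha,\\
\nd{f_1+f_2}&=(1+m_1+m_2)^\alpha-1\le(m_1+m_2)^\alpha,\\
\nd{f_i+f_3}&\le h_i+1+o(\rho^2)=(1+m_i)^\alpha-\tfrac12\Delta+o(\rho^2)\le(1+m_i)^\alpha .
\end{align*}
Proposition~\ref{prop:calib} now gives an optimal star of degree four.
\end{proof}

\begin{proof}[Proof of point 2]
Let $q$ and $c_0$ be as in \eqref{eq:uc}, and let
\begin{equation}\label{eq:small}
\alpha<\min\Bigl\{\frac14,\ \frac1{q+1},\ \frac{3c_0}{2^{q+4}}\Bigr\}.
\end{equation}
By Proposition~\ref{prop:quad} it is enough to exclude a force quadrilateral $A_1A_2A_3A_4$. After rescaling and renumbering, its shortest side is $A_2A_3$ and has length $1$, and
$$
1\le l:=\nd{A_2-A_1}\le l':=\nd{A_3-A_4}.
$$
Put $\eta:=\alpha l^{1-1/\alpha}\le1/4$. Let $O$ be the intersection of the diagonals and $r_i:=\nd{A_i-O}$. The conditions on the diagonals and concavity give
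$$
r_1+r_3\le(l^{1/\alpha}+1)^\alpha\le l+\eta,\qquad r_2+r_4\le (l'^{\,1/\alpha}+1)^\alpha\le l'+\eta .
$$
So the nonnegative numbers $T:=r_1+r_2-l$ and $T':=r_3+r_4-l'$ satisfy $T\le r_2-r_3+\eta$ and $T'\le r_3-r_2+\eta$. It follows that
$$
|r_2-r_3|\le\eta,\qquad T+T'\le2\eta .
$$
Since $r_2+r_3\ge1$ and $r_1+r_4\ge1$, we have $r_2,r_3\ge3/8$ and $\max\{r_1,r_4\}\ge1/2$.

Let $e:=(A_2-O)/r_2$ and $e':=(A_3-O)/r_3$. From $A_2-A_1=r_2e+r_1e'$ and the triangle inequality we get $T\ge\min\{r_1,r_2\}(2-\nd{e+e'})$. Likewise $T'\ge\min\{r_3,r_4\}(2-\nd{e+e'})$. Hence
$$
2\eta\ge\tfrac38\,c_0\nd{e-e'}^q .
$$
On the other hand $1=\nd{r_2e-r_3e'}\le r_3\nd{e-e'}+\eta$ and $r_3\le l+\eta$, so that $\nd{e-e'}\ge1/(2l)$. We obtain $2\alpha l^{1-1/\alpha}\ge\frac38c_0(2l)^{-q}$. Since $l\ge1$, this contradicts \eqref{eq:small}.
\end{proof}

\subsection{An inequality for convex quadrilaterals}
Cherkashin and Petrov use Schoenberg's theorem to compare angles in the Euclidean plane with angles in a Hilbert space. Angles are not available here. We show instead that the $q$-th powers of the $\ell^q$ distances in a convex quadrilateral violate Schoenberg's inequality. We work with one coordinate at a time.

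\begin{lemma}\label{lem:nested}
Let $\lambda\ne0$ be a finitely supported measure on $\R$ with $\lambda(\R)=0$ and $\int x\,d\lambda=0$.
\begin{enumerate}
\item If $2\le q\le4$, then $Q_q(\lambda)\ge0$.
\item If $q>2$, and the positive part of $\lambda$ is concentrated on the endpoints of an interval containing the support of $\lambda$, then $Q_q(\lambda)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $Q_2(\lambda)=0$. The function $U(x):=\int(x-y)_+\,d\lambda(y)$ has compact support, and $U''=\lambda$. For $q>2$, integration by parts gives $Q_q(\lambda)=-q(q-1)Q_{q-2}(U'dx)$. This is positive for $2<q<4$, by Schoenberg's inequality. For $q\ge4$, a second integration by parts gives
$$
Q_q(\lambda)=q(q-1)(q-2)(q-3)\iint|x-y|^{q-4}U(x)U(y)\,dx\,dy ,
$$
which is nonnegative for $q=4$. In the situation of point 2, $U$ is concave on the given interval and vanishes outside it. Thus $U\ge0$, $U\not\equiv0$, and the integral is positive.
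\end{proof}

For $x=(x_1,\dots,x_4)\in\R^4$ and $(s,r)\in[0,1]^2$ we set
$$
\lambda^x_{s,r}:=s\,\delta_{x_1}-(1-r)\,\delta_{x_2}+(1-s)\,\delta_{x_3}-r\,\delta_{x_4}.
$$
We denote by $L^x$ the set of points $(s,r)\in[0,1]^2$ at which this measure has first moment zero.

\begin{lemma}\label{lem:path}
Let $q>2$, and assume that $L^x$ is a chord of the square $[0,1]^2$ that meets its interior. Then the endpoints of $L^x$ are joined by a path in $[0,1]^2$ at every point of which either $Q_q(\lambda^x_{s,r})>0$ or $\lambda^x_{s,r}=0$.
\end{lemma}
\begin{proof}
Consider the interval with endpoints $x_1,x_3$ and the interval with endpoints $x_2,x_4$. If one contains the other, the chord itself is such a path, by Lemma~\ref{lem:nested} applied to $\pm\lambda^x_{s,r}$.

Otherwise the two intervals are strictly interlaced, because $L^x$ meets the open square. Up to symmetries of the square and a dilation of $\R$, we may assume that
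$$
x_2-x_1=a>0,\qquad x_3-x_2=1,\qquad x_4-x_3=c>0 .
$$
Let $e_i:=\delta_{x_{i+1}}-\delta_{x_i}$, so that $\lambda^x_{s,r}=(1-s-r)e_2-se_1-re_3$. Let $(g_{ij})$ be the matrix of the quadratic form $-\frac12Q_q$ in the basis $e_1,e_2,e_3$. Then $g_{11}=a^q$, $g_{22}=1$, $g_{33}=c^q$ and
\begin{gather*}
g_{12}=\tfrac12\bigl((1+a)^q-a^q-1\bigr),\qquad g_{23}=\tfrac12\bigl((1+c)^q-c^q-1\bigr),\\
g_{13}=\frac{q(q-1)}2\int_0^a\!\!\int_0^c(1+y+z)^{q-2}\,dz\,dy .
\end{gather*}
Put $k:=2^{q-1}-1$. Since $k\ge q-1$, we have $k^2>q/2$. By Lemma~\ref{lem:power},
\begin{equation}\label{eq:g1}
g_{11}\le k^{-2}g_{12}^2,\qquad g_{33}\le k^{-2}g_{23}^2 .
\end{equation}
Moreover
$$
g_{12}=\frac q2\int_0^a\bigl((1+y)^{q-1}-y^{q-1}\bigr)\,dy\ge\frac q2\int_0^a(1+y)^{q-2}\,dy,
$$
and similarly for $g_{23}$. As $(1+y)(1+z)\ge1+y+z$, this yields
\begin{equation}\label{eq:g2}
g_{13}\le\Bigl(2-\frac2q\Bigr)g_{12}\,g_{23}.
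\end{equation}

Let $L'$ be the chord that joins $(\frac1{1+g_{12}},0)$ to $(0,\frac1{1+g_{23}})$. With $X:=sg_{12}$ and $Y:=rg_{23}$, its equation is $1-s-r=X+Y$. On $L'$, \eqref{eq:g1} and \eqref{eq:g2} give
\begin{align*}
\tfrac12Q_q(\lambda^x_{s,r})&=(X+Y)^2-s^2g_{11}-r^2g_{33}-2srg_{13}\\
&\ge(1-k^{-2})(X^2+Y^2)-2\Bigl(1-\frac2q\Bigr)XY\ge\Bigl(\frac2q-\frac1{k^2}\Bigr)(X^2+Y^2)>0 .
\end{align*}
The endpoints of $L^x$ are $(\frac1{1+a},0)$ and $(0,\frac1{1+c})$, and $Q_q$ is positive there by Lemma~\ref{lem:nested}. Finally $Q_q(\lambda^x_{s,r})$ is concave in each of the variables $s$ and $r$, because $Q_q$ is negative on a difference of two distinct Dirac masses. So it stays positive when we move along the sides $r=0$ and $s=0$ from the endpoints of $L^x$ to those of $L'$. These two segments and $L'$ form the path.
\end{proof}

\begin{proposition}\label{prop:lq}
Let $q>2$. Let $A_1A_2A_3A_4$ be a convex quadrilateral with no three vertices on a line, which is not a rectangle with sides parallel to the axes. Then there are numbers $\lambda_1,\lambda_3\ge0\ge\lambda_2,\lambda_4$ with sum zero such that
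$$
\sum_{i,j}\lambda_i\lambda_j\nr{A_i-A_j}_q^q>0 .
$$
\end{proposition}
\begin{proof}
Write $A_i=(x_i,y_i)$ and $(\lambda_1,\dots,\lambda_4)=(s,r-1,1-s,-r)$. The sum in the statement equals $Q_q(\lambda^x_{s,r})+Q_q(\lambda^y_{s,r})$. Since the diagonals cross, the affine map $(s,r)\mapsto\sum\lambda_iA_i$ is invertible and vanishes at a point $P$ of the open square. Hence $L^x$ and $L^y$ are chords that meet only at $P$, and their endpoints alternate along the boundary of the square. The two paths given by Lemma~\ref{lem:path} therefore have a common point $(s,r)$.

At this point the sum is positive, unless $\lambda^x_{s,r}=\lambda^y_{s,r}=0$. In the latter case $(s,r)=P$, so that no $\lambda_i$ vanishes. Then $\{x_1,x_3\}=\{x_2,x_4\}$ and $\{y_1,y_3\}=\{y_2,y_4\}$, and the quadrilateral is one of the excluded rectangles.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lp}}
The case $p=2$ follows from Lemma~\ref{lem:star} and \cite{cp}; see also Remark~\ref{rem:ig}. The case $p=1$ follows from Theorem~\ref{th:holder}, because the $\ell^1$ norm is not differentiable. Let $1<p<2$ and $q=p/(p-1)$, so that the condition in the theorem reads $\alpha q\le2$.

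The $\ell^p$ norm is not of class $C^{1,\beta}$ for any $\beta>p-1$. If it has the triple junction property, Theorem~\ref{th:holder} thus gives $\alpha/(2-\alpha)\le p-1$, that is, $\alpha q\le2$.

Conversely, let $\alpha q\le2$ and suppose that the property fails. Proposition~\ref{prop:quad} gives a force quadrilateral for the dual norm $\nr{\cdot}_q$. The increments of the labels along its sides have sum zero, so two consecutive increments have opposite signs. The corresponding diagonal is then shorter than one of these two sides. In particular the quadrilateral is not a rectangle with sides parallel to the axes.

Take the $\lambda_i$ from Proposition~\ref{prop:lq}. On the sides we have $\nr{A_i-A_j}_q=|t_i-t_j|^\alpha$, and on the diagonals $\lambda_i\lambda_j\ge0$. By Schoenberg's inequality,
$$
0<\sum_{i,j}\lambda_i\lambda_j\nr{A_i-A_j}_q^q\le\sum_{i,j}\lambda_i\lambda_j|t_i-t_j|^{\alpha q}\le0,
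$$
a contradiction.\qed

\section{Junctions of high degree}\label{sec:degree}
\subsection{Upper bounds}
\begin{lemma}\label{lem:pair}
Let $\sum\theta_i\cur{0,u_i}$ be an optimal star for an arbitrary norm, and let $i\ne j$. Put $a=|\theta_i|^\alpha$, $b=|\theta_j|^\alpha$ and $c=(|\theta_i|+|\theta_j|)^\alpha$. Then some normal $\nu$ at $u_i$ satisfies $\ps\nu{u_j}\le(c-b)/a$.
\end{lemma}
\begin{proof}
Replace $\theta_i\cur{0,u_i}$ by $\theta_i\cur{0,\eps u_j}+\theta_i\cur{\eps u_j,u_i}$. By optimality,
$$
a\bigl(\nr{u_i-\eps u_j}-1\bigr)+\eps(c-b)\ge0 .
$$
The right derivative of $\nr{u_i-\eps u_j}$ at $\eps=0$ is $-\min_\nu\ps\nu{u_j}$, where $\nu$ ranges over the normals at $u_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:degree}, point 1]
By Lemma~\ref{lem:star} we may consider an optimal star, numbered counterclockwise. Let $\nu_i$ be the midpoint of the set of normals at $u_i$. Every normal $\nu$ satisfies $\ps\nu{u_j}\le1$, so Lemma~\ref{lem:pair} gives $\ps{\nu_i}{u_j}\le(c+a-b)/(2a)$. Multiplying this by the symmetric estimate, we obtain for $i\neq j$
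\begin{equation}\label{eq:kappa}
\ps{\nu_i}{u_j}_+\,\ps{\nu_j}{u_i}_+\le\frac12+\frac{c^2-a^2-b^2}{4ab}\le\kappa:=\max\Bigl\{\frac12,4^{\alpha-1}\Bigr\}.
\end{equation}
The last step uses $c^2\le a^2+b^2$ if $\alpha\le1/2$, and Lemma~\ref{lem:power} with $q=2\alpha$ otherwise.

Let $K$ and $K^\circ$ be the unit balls of $\nr\cdot$ and $\nd\cdot$. The pairs $(u,\nu)$, with $u\in\partial K$ and $\nu$ a normal at $u$, form a closed curve along which both $u$ and $\nu$ turn monotonically once around the origin. The points $(u_i,\nu_i)$ cut this curve into $d$ arcs. Let $V_i$ and $V_i^\circ$ be the areas of the sectors of $K$ and $K^\circ$ swept by $u$ and $\nu$ along the $i$-th arc.

On this arc the continuous function $\ps{\nu_i}{u}_+\ps{\nu}{u_i}_+$ starts at $1$ and, by \eqref{eq:kappa}, ends at a value at most $\kappa$. At a point where it equals $\kappa$,
$$
1-\kappa=\ps{\nu_i}{u_i}\ps\nu u-\ps{\nu_i}u\ps\nu{u_i}=\det(u_i,u)\det(\nu_i,\nu)\le4V_iV_i^\circ .
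$$
Indeed, the sector of $K$ contains either the triangle with vertices $0,u_i,u$ or half of $K$, so that $|\det(u_i,u)|\le2V_i$, and likewise for $K^\circ$. The Cauchy--Schwarz inequality and the Blaschke--Santal\'o inequality $|K|\,|K^\circ|\le\pi^2$ (see \cite{schneider}) now give
$$
d\sqrt{1-\kappa}\le2\sum_i\sqrt{V_iV_i^\circ}\le2\sqrt{|K|\,|K^\circ|}\le2\pi .
$$
Since $1-\kappa\ge(1-\alpha)/2$ and $2\sqrt2\,\pi<9$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:degree}, point 3]
We may consider an optimal star with $d\ge4$, and we use the notation of Lemma~\ref{lem:force}. The labels $t_j$ are distinct, because the vertices $A_j$ are.

Two nonadjacent sides of the force polygon span a convex quadrilateral, whose diagonals are together at least as long as these two sides; this observation is also used in \cite{volz}. Among the three ways of splitting four distinct real numbers into two pairs, the interlaced one gives strictly the largest sum of the quantities $|t-t'|^\alpha$, by strict monotonicity and strict concavity. Hence the pairs of labels of two nonadjacent sides are never interlaced.

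Consider a side with labels $t<t'$. The other vertices form a path, and no edge of this path can join a label in $(t,t')$ to a label outside $[t,t']$. So either $t$ and $t'$ are consecutive among all the labels, or they are the smallest and the largest. There are exactly $d$ such pairs. Thus the labels are cyclically monotone, and all the $\theta_i$ but one have the same sign.

Suppose now that $\alpha\le1/2$ and $d\ge5$, and let $\theta_d$ be the exceptional multiplicity. Put $c_{ij}:=\ps{\nu_i}{u_j}$. In Lemma~\ref{lem:pair} we have $c^2\le a^2+b^2$ and $c>\max\{a,b\}$, so for $i\ne j$
\begin{equation}\label{eq:trace}
c_{ij}+c_{ji}\le\frac{c-b}a+\frac{c-a}b\le\frac a{c+b}+\frac b{c+a}<1 .
\end{equation}
For $i<d$, \eqref{eq:nec} gives $\ps{f_d+f_i}{u_d}\le|\theta_d+\theta_i|^\alpha<\ps{f_d}{u_d}$. So $\nu_1,\dots,\nu_{d-1}$ lie in an open half-plane that does not contain $\nu_d$. The normal therefore turns by less than $\pi$ between $u_1$ and $u_4$. Since the normal is an odd function of $u$, the arc from $u_1$ to $u_4$ is also less than a half-circle.

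It follows that $-u_2,-u_4,u_1,u_2$ lie in this order on a half-circle, and so do $-\nu_2,-\nu_4,\nu_1,\nu_2$. The functions $\ps{\nu_2}\cdot$ and $\ps\cdot{u_2}$ are nondecreasing along the respective half-circles. Hence $c_{21}\ge-c_{24}$ and $c_{12}\ge-c_{42}$, and \eqref{eq:trace} gives $c_{24}+c_{42}>-1$. Write $u_3=su_2+tu_4$ with $s,t>0$. Using \eqref{eq:trace} again,
$$
0=\ps{s\nu_2-\nu_3+t\nu_4}{su_2-u_3+tu_4}>s^2+1+t^2-s-t-st\ge0,
$$
a contradiction.
\end{proof}

\subsection{The construction}
We attach a fan of equal light branches to one side of a bent trunk. We first choose the forces, and then a norm that fits them.

\begin{proof}[Proof of Theorem~\ref{th:degree}, point 2]
Let $\psi_\alpha:=\arccos\frac{3^\alpha-1}2\in(0,\frac\pi2)$ and $n:=\lceil\pi/(2\psi_\alpha)\rceil\ge2$. We have
$$
\frac{\sqrt2}{\pi}\,\psi_\alpha\le\sin\frac{\psi_\alpha}2=\frac{\sqrt{3-3^\alpha}}2\le\frac{\sqrt{3\log3\,(1-\alpha)}}2,
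$$
which gives $n\ge3/(4\sqrt{1-\alpha})$. Since $(n-1)\psi_\alpha<\pi/2$, we can choose angles $0<\varphi_1<\dots<\varphi_n<\pi/2$ in arithmetic progression with step $\psi>\psi_\alpha$. Let $e_j:=(\cos\varphi_j,\sin\varphi_j)$.

\emph{Step 1: the fan.} We claim that
\begin{equation}\label{eq:fan}
0<\ps{e_J}{e_j}<|J|^\alpha\qquad\text{for all nonempty }J\subset\{1,\dots,n\}\text{ with }J\ne\{j\}.
\end{equation}
Positivity is clear, and so is the case $|J|=1$. If $|J|=k\ge2$, the $l$-th smallest of the numbers $|i-j|$, $i\in J$, is at least $\lfloor l/2\rfloor$. Hence $\ps{e_J}{e_j}\le\Sigma_k:=\sum_{l=1}^k\cos(\lfloor l/2\rfloor\psi)$.

For odd $k$ we have $\Sigma_k=F(k)$, where $F(k):=\sin(k\psi/2)/\sin(\psi/2)$. As $x\cot x$ decreases on $(0,\pi)$, the quantity $\log(F(k)/k^\alpha)$ is a concave function of $\log k$ for real $k\in[1,n+1]$. It vanishes at $k=1$, and it is negative at $k=3$ because $1+2\cos\psi<3^\alpha$. So it is negative on $[3,n+1]$. For even $k$ we then get
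$$
\Sigma_k=\tfrac12(\Sigma_{k-1}+\Sigma_{k+1})\le\tfrac12\bigl((k-1)^\alpha+(k+1)^\alpha\bigr)<k^\alpha .
$$
This proves \eqref{eq:fan}. The two coordinates of $e_J$ are smaller than $\ps{e_J}{e_1}$ and $\ps{e_J}{e_n}$ respectively. Hence we also have $e_J/|J|^\alpha\in(0,1)^2$ for every nonempty $J$.

\emph{Step 2: the forces.} Let $N:=n+1$. For small $\eps>0$ set
$$
f_j:=\eps e_j,\quad m_j:=\eps^{1/\alpha}\quad(1\le j\le n),\qquad f_N:=(1,-1),\quad m_N:=1,
$$
and $z(I):=f_I/m_I^\alpha$ for nonempty $I\subset\{1,\dots,N\}$. For $J\subset\{1,\dots,n\}$ we have
\begin{equation}\label{eq:z}
z(J)=\frac{e_J}{|J|^\alpha}\quad(J\ne\emptyset),\qquad z(J\cup\{N\})=(1,-1)+\eps e_J+o(\eps).
\end{equation}
Put $I_0:=\{1,\dots,N\}$ and $I_j:=\{j\}$ for $1\le j\le N$. Let $\xi>1$ be the first coordinate of $z(I_0)$, and define
$$
w_0:=(1/\xi,0),\qquad w_j:=e_j\quad(1\le j\le n),\qquad w_N:=(0,-1).
$$
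If $\eps$ is small, then for every $j=0,\dots,N$
\begin{equation}\label{eq:exposed}
\ps{z(I_j)}{w_j}=1,\qquad|\ps{z(I)}{w_j}|<1\quad\text{for }I\ne I_j .
\end{equation}
For $N\notin I$ this follows from Step 1. For $N\in I$ it follows from \eqref{eq:z}: when $1\le j\le n$ we use $|\cos\varphi_j-\sin\varphi_j|<1$, and when $j\in\{0,N\}$ we use that all the $e_i$ have positive coordinates. We fix such an $\eps$.

\emph{Step 3: the norm.} By \eqref{eq:exposed}, the matrix with entries $\ps{z(I_i)}{w_j}^{2h}$ tends to the identity as the integer $h$ tends to infinity. So for large $h$ there are coefficients $c_j$, tending to $1$, such that
$$
P(z):=\sum_{j=0}^Nc_j\ps z{w_j}^{2h}
$$
equals $1$ at $z(I_0),\dots,z(I_N)$. For large $h$ we also have $P(z(I))<1$ for all other $I$. Define $\nd\cdot:=P^{1/(2h)}$. The vectors $w_j$ are pairwise nonparallel and there are at least three of them, so the Hessian of $P$ is positive definite away from the origin. Hence the curve $\{P=1\}$ is real analytic with positive curvature. The same is true of its polar curve, which is the unit circle of the corresponding norm $\nr\cdot$. The assumptions of Proposition~\ref{prop:calib} hold, and we obtain an optimal star of degree $N+1=n+2$.
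\end{proof}

\section{Further remarks}\label{sec:remarks}
\begin{rem}\label{rem:stable}
The junctions just constructed are stable. Let $p_0,\dots,p_N$ be terminals close to $u_0,\dots,u_N$, and perturb the $\theta_i$ slightly while keeping their sum zero. The function $x\mapsto\sum|\theta_i|^\alpha\nr{p_i-x}$ is strictly convex, so its minimum point $x$ depends continuously on the data and is close to $0$. The forces $|\theta_i|^\alpha\nabla\nr\cdot(p_i-x)$ have sum zero and are close to the original $f_i$. In Step 3, all the inequalities \eqref{eq:calib} other than the required equalities were strict, so they persist. By the proof of Proposition~\ref{prop:calib}, the current $\sum\theta_i\cur{x,p_i}$ is optimal.
\end{rem}

\begin{es}
The norm in Theorem~\ref{th:degree} depends on $\alpha$, but the order $(1-\alpha)^{-1/2}$ is also attained by a single norm. Let $\nr{(x,y)}$ be $\sqrt{x^2+y^2}$ for $xy\ge0$ and $|x|+|y|$ for $xy\le0$. The dual norm is Euclidean in the first and third quadrants, and is the maximum norm in the other two. Take the fan above with step $\psi=2\arccos2^{\alpha-1}$ and $n=\lceil\pi/(2\psi)\rceil$. For a given value of $|J|$, the Euclidean length of $e_J$ is largest when the indices are consecutive, and then it equals $F(|J|)$. Since $F(2)=2^\alpha$, the concavity used in Step 1 gives $\nd{e_J}\le|J|^\alpha$. Keep the masses and the light forces of Step 2, and set
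$$
f_N:=\Bigl(M^\alpha-\eps\sum_{j=1}^n\cos\varphi_j,\ -1\Bigr),\qquad M:=1+n\eps^{1/\alpha}.
$$
For small $\eps$ we have $\nd{f_N}=1$ and $\nd{f_{I_0}}=M^\alpha$, while $\nd{f_I}\le1$ for every other $I$ containing $N$. Proposition~\ref{prop:calib} gives an optimal star of degree $2+\lceil\pi/(4\arccos2^{\alpha-1})\rceil$.
\end{es}

\begin{rem}\label{rem:ig}
The existence proof in \cite{bm} uses an integral geometric representation of the norm. A representation of the dual norm with a higher exponent controls the junctions. Suppose that
$$
\nd f^q=\int_{\mathbb S^1}|\ps f\omega|^q\,d\mu(\omega)
$$
for a positive measure $\mu$ and some $q\in[2,4]$. Then the triple junction property holds at every $\alpha<2/q$. Indeed, the dual norm is strictly convex, so by Proposition~\ref{prop:quad} it suffices to exclude a force quadrilateral. Let the $\lambda_i$ be the weights at the point $P$ in the proof of Proposition~\ref{prop:lq}. Point 1 of Lemma~\ref{lem:nested}, applied in each direction $\omega$, gives $\sum\lambda_i\lambda_j\nd{A_i-A_j}^q\ge0$. This sum is at most $\sum\lambda_i\lambda_j|t_i-t_j|^{\alpha q}$, which is negative because the labels are distinct and $\alpha q<2$. For $q=2$ we recover the Euclidean theorem of \cite{cp} for power costs.
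\end{rem}

\end{document}
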